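# Risk-Aware Allocation in Joint Markov Decision Processes: The Coupling Order and Complexity of Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A joint Markov decision process (JMDP) records how the outcomes of different actions depend on one another. This dependence affects the realized return when a divisible resource is spread over actions. Existing results cover policy evaluation, risk-neutral control, and a single allocation decision. We study the sequential allocation problem. Pairwise laws of action outcomes determine the mean and variance of every stationary allocation. We prove that $\varepsilon$-optimal control of the mean–deviation criterion nevertheless requires joint laws of $\Theta(\varepsilon^{-2})$ actions. The same order suffices for every Wasserstein-Lipschitz criterion, whatever the state space, action space, and discount. It yields an algorithm with running time $L^{O(\varepsilon^{-2})}$ on inputs of length $L$. Under the exponential time hypothesis, the power $2$ is optimal for this class of criteria, and the mean–deviation criterion also requires an exponent polynomial in $1/\varepsilon$. Finally, exact mean–deviation optimality is undecidable at every fixed discount.

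## 1 Introduction

In a JMDP, one random table specifies the reward and successor of every action at a state (Kaya et al., 2026a). Kaya et al. (2026b) introduced a Bellman optimality operator for this model and proved convergence of its joint return laws under a unique optimal policy. Their greedy step uses only means, so the resulting policy is that of the marginal MDP. The coupling does change the decision in their route-choice experiment. There, traffic is divided among routes to maximize mean return minus a multiple of the standard deviation. That experiment has one decision, and a covariance matrix is enough to solve it.

We ask what happens when the resource can be divided again at every state and time. Portions at the same state share a table, and portions that separate can later merge. The controller's state is now a distribution over states. Since the criterion involves two moments, one might expect a Bellman equation for pairs of branches to solve the problem.

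No fixed order suffices, and we determine the order that does. Joint laws of $N$ actions permit a loss of $O(N^{-1/2})$, and no method that plans from these laws can guarantee a smaller order of loss. We then study the computational cost of approximate and exact control. The results are theoretical, and we report no experiments.

**Contributions.**

- We give a polynomial-time approximation scheme for every Lipschitz criterion of the allocation return, with no concavity assumption (Theorem 1). Polynomially many sampled tables suffice to learn a policy with the same guarantee (Corollary 1.1).
- We prove unconditionally that its coupling order $\Theta(\varepsilon^{-2})$ is optimal, already for the mean–deviation criterion (Theorem 2).
- Under the exponential time hypothesis, we show that its running time cannot be reduced to $L^{O(\varepsilon^{-2+\eta})}$ (Theorem 3). For mean–deviation, we rule out $f(\varepsilon)L^{o(\varepsilon^{-2/3}/\log(1/\varepsilon))}$ (Theorem 4).
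- We prove that it is undecidable whether a given stationary allocation is mean–deviation optimal (Theorem 5).

## 2 Related work

**Joint return information.** Kaya et al. (2026a) defined JMDPs, queries of several actions under shared randomness, and fixed-policy moment recursions. Kaya et al. (2026b) indexed joint laws by configurations of branches. Our algorithm controls such configurations, and our objective is the sequential form of their traffic-allocation objective.

**Risk-aware control.** The mean–risk tradeoff goes back to Markowitz (1952). For a single trajectory, Mannor and Tsitsiklis (2011) proved NP-hardness of mean–variance optimization and gave pseudopolynomial algorithms. Multiperiod portfolio problems have explicit solutions when the controlled state is scalar (Li and Ng, 2000; Wu et al., 2019). Here the resource occupies many states and cannot be transferred freely between them.

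**Mean-field control.** Sequential allocation is a mean-field control problem with common noise and linear dynamics. For expected rewards and more general dynamics, Motte and Pham (2023) bound the error of an $N$-agent approximation. Their bound depends on the state–action space and the discount. Ours concerns the entire return law and depends on neither. Its ingredients are Maurey's sampling argument (Pisier, 1981), discounting by random termination, and occupation-measure programming (Altman, 1999).

**Lower-bound methods.** Theorem 2 uses the bounded independence of linear codes (Alon et al., 1986), much as in lower bounds for property testing (Ben-Sasson et al., 2005). Interactive proofs were used for hardness of stochastic optimization by Condon et al. (1997). Theorem 4 combines sum-check (Lund et al., 1992) with iterated hashing from interactive authentication (Gemmell and Naor, 1993; Naor et al., 2006). Probabilistic automata give undecidability under partial observation (Madani et al., 2003). In Theorem 5 the controller observes the whole past and minimizes a convex quadratic cost.

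## 3 Preliminaries

### 3.1 JMDPs

**Definition 1.** A finite JMDP consists of finite sets $\mathcal S$ and $\mathcal A$, a discount $\gamma\in(0,1)$, and for each state a law $J(\cdot\mid s)$ on tables $((R^a,S'^a))_{a\in\mathcal A}\in([0,1]\times\mathcal S)^{\mathcal A}$. We also fix a start state $s_0$. The *$N$-wise marginals* are the joint laws of at most $N$ action coordinates of each table.

As in the one-step coupling of Kaya et al. (2026a), the tables $((R_t^a(s),S_t'^a(s)))_a$ are independent across states and times. In computational statements, each $J(\cdot\mid s)$ is an explicit list of tables and probabilities. All numbers, including $\gamma$, are rationals in binary, and $L$ is the input length.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. For laws on $[0,1]$, the Wasserstein and total variation distances satisfy $W_2^2\le W_1\le\mathrm{TV}$.

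### 3.2 Sequential allocation

**Definition 2.** The initial mass is $m_0=\delta_{s_0}$. At time $t$, an *allocation policy* uses the earlier tables and a private random seed to choose $x_t(s,a)\ge0$ with $\sum_a x_t(s,a)=m_t(s)$. The next mass and the normalized return are

$$
m_{t+1}(s')=\sum_{s,a}x_t(s,a)\mathbf 1\{S_t'^a(s)=s'\},\qquad
G=(1-\gamma)\sum_{t\ge0}\gamma^t\sum_{s,a}x_t(s,a)R_t^a(s).
$$

The policy is *stationary* if $x_t(s,a)=m_t(s)w(a\mid s)$ for fixed proportions $w$.

A *criterion* $\rho$ is a real function of the law of $G\in[0,1]$. It is $\kappa$-Lipschitz if $|\rho(\nu)-\rho(\nu')|\le\kappa W_2(\nu,\nu')$. The *loss* of a policy is its shortfall from the supremum $\rho^*$ over allocation policies. Our main example is the mean–deviation criterion

$$
\rho_\beta=\mathbb E[G]-\beta\sqrt{\operatorname{Var}(G)},\qquad\beta>0,
$$

which is $(1+\beta)$-Lipschitz. Lipschitz expected utilities and CVaR at a fixed level are also covered.

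A *sampled branch* of a policy starts at $s_0$. In state $s$ at time $t$, it draws $a$ with probability $x_t(s,a)/m_t(s)$ and follows that coordinate of the table. By induction, conditional on all tables and the seed, it is at $(s,a)$ at time $t$ with probability $x_t(s,a)$. Its normalized return $Z$ therefore satisfies

$$
\mathbb E[Z\mid\text{tables, seed}]=G.\tag{1}
$$

Two conditionally independent branches give $\mathbb E[G^2]=\mathbb E[Z_1Z_2]$. For a stationary policy, their joint dynamics depend only on the $2$-wise marginals. Pairwise information thus evaluates $\rho_\beta$ exactly for such policies.

## 4 Allocation control with finitely many branches

We divide the resource into $N$ branches of mass $1/N$ and record their return with $N$ random tokens.

**Definition 3.** The MDP $\mathcal B_N$ has states $(s_1,\dots,s_N,k,w)$, where $k$ counts live tokens and $w$ counts winning tokens. It starts at $(s_0,\dots,s_0,N,0)$. Under action $(a_1,\dots,a_N)$, branch $i$ follows coordinate $a_i$ of the table at $s_i$. Let $\bar R$ be the average reward of the branches. Each live token then independently

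- wins with probability $(1-\gamma)\bar R$,
- loses with probability $(1-\gamma)(1-\bar R)$,
- remains live with probability $\gamma$.

The process ends when $k=0$, with score $Y=w/N$.

Let $\mathcal P_N$ be the set of score laws under all policies for $\mathcal B_N$, including those that use a seed and all earlier tables. Each such policy induces an allocation policy. The tokens are simulated privately, and the branches take a fixed action after the process ends.

**Proposition 1.** The set $\mathcal P_N$ is a linear image of a polytope determined by the $N$-wise marginals and computable in time $L^{O(N)}$. Each point of this polytope specifies a stationary randomized policy for $\mathcal B_N$ with the corresponding score law.

*Proof.* From any state and under any policy, the expected duration is at most

$$
\sum_{t\ge0}\min(1,N\gamma^t)\le\tau:=\frac{2+\ln N}{1-\gamma}.\tag{2}
$$

Let $P$ be the transition kernel and $\sigma_0$ the initial state. The expected visit counts $y\ge0$ of any policy satisfy

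$$
\sum_{\mathbf a}y(\sigma,\mathbf a)=\mathbf 1\{\sigma=\sigma_0\}+\sum_{\sigma',\mathbf a'}P(\sigma\mid\sigma',\mathbf a')\,y(\sigma',\mathbf a')
$$

at nonterminal states, and the score law is linear in $y$.

Conversely, normalizing a nonnegative solution defines a stationary policy $\pi$. By (2), $I-P_\pi$ is invertible on the nonterminal states, so $y$ is the vector of visit counts of $\pi$.

There are at most $(N+1)^2(|\mathcal S||\mathcal A|)^N$ variables. Each transition reads at most $N$ table coordinates, and its probability is a sum over at most $L^N$ combinations of tables. ∎

**Proposition 2.** The return law of every allocation policy is within $W_2$-distance $3.5/\sqrt N$ of $\mathcal P_N$. The score law of every policy for $\mathcal B_N$ is within $3/\sqrt N$ of the return law of its induced allocation.

*Proof.* Move the $N$ branches by any nonanticipating rule, which may observe the tokens. Set $G_N=(1-\gamma)\sum_t\gamma^t\bar R_t$.

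Given the past and the current actions and tables, the number of wins at time $t$ has mean $(1-\gamma)k_t\bar R_t$ and variance at most $(1-\gamma)k_t$. Moreover, $k_t\sim\operatorname{Bin}(N,\gamma^t)$ under every rule. Orthogonality of martingale differences gives

$$
\Bigl\|Y-(1-\gamma)\sum_t\frac{k_t}{N}\bar R_t\Bigr\|_2\le\frac1{\sqrt N}.
$$

We also have

$$
(1-\gamma)\sum_t\Bigl\|\frac{k_t}N-\gamma^t\Bigr\|_2\le\frac{1-\gamma}{\sqrt N}\sum_t\gamma^{t/2}\le\frac2{\sqrt N}.
$$

Since $0\le\bar R_t\le1$, it follows that $\|Y-G_N\|_2\le3/\sqrt N$. This proves the second claim.

For the first claim, use $N$ conditionally independent sampled branches of the given policy. Their returns lie in $[0,1]$, so (1) gives $\|G_N-G\|_2\le1/(2\sqrt N)$. ∎

**Theorem 1.** Let $\rho$ be $\kappa$-Lipschitz and let $N\ge1$.

1. The $N$-wise marginals determine an allocation policy with loss at most $6.5\kappa/\sqrt N$.
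2. A policy with loss at most $10\kappa/\sqrt N$, and an estimate of $\rho^*$ to that accuracy, can be computed in time $L^{O(N)}$. The computation uses at most $4^N$ evaluations of $\rho$, each to accuracy $\kappa/(2\sqrt N)$.

*Proof.* For the first part, maximize $\rho$ over the compact set $\mathcal P_N$ and apply Propositions 1 and 2.

For the second, enumerate the laws on $\{0,1/N,\dots,1\}$ whose probabilities are multiples of $1/N$. There are $\binom{2N}{N}\le4^N$ of them. Call such a law *feasible* if its distribution function is uniformly within $1/N$ of that of some member of $\mathcal P_N$. Feasibility is a linear program by Proposition 1, and it implies $W_2$-distance at most $1/\sqrt N$ from that member. Every member of $\mathcal P_N$ yields a feasible law by rounding its distribution function.

Choose the feasible law with the largest evaluation $\hat\rho$. Output the allocation given by its linear program, and let $G$ be its return. Proposition 2 gives

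$$
\rho^*-\frac{5\kappa}{\sqrt N}\le\hat\rho\le\rho(\operatorname{Law}G)+\frac{4.5\kappa}{\sqrt N}.\qquad∎
$$

Taking $N=\lceil100\kappa^2/\varepsilon^2\rceil$ gives loss at most $\varepsilon$. The discount enters the running time only through its bit length.

The model can also be replaced by samples. A *sweep* consists of one independent table from each state.

**Corollary 1.1.** With $\tau$ as in (2), a policy with loss at most $10\kappa/\sqrt N$ can be learned with probability at least $1-\delta$ from

$$
O\bigl(N^2\tau^4\,[N\log(2N|\mathcal S||\mathcal A|)+\log(1/\delta)]\bigr)
$$

sweeps.

*Proof.* A batch of $n$ sweeps defines an empirical version of $\mathcal B_N$, with kernel $\hat P$, that uses a uniformly chosen sweep at each step. It also satisfies (2). Put $\alpha=1/(2N\tau^2)$. For a fixed $V$ with values in $[0,1]$, Hoeffding's inequality gives $\|(\hat P-P)V\|_\infty\le\alpha$ except with probability

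$$
2(N+1)^2(|\mathcal S||\mathcal A|)^Ne^{-2n\alpha^2}.
$$

Apply this to the true optimal value function for each terminal payoff $u$ in $\mathcal U=\{0,1/N,\dots,1\}^{N+1}$. Telescoping along empirical trajectories shows that the empirical and true optimal action values differ by at most $\tau\alpha$. The empirical optimal policy $\pi_u$ therefore loses at most $2\tau^2\alpha=1/N$ for payoff $u$.

By rounding, some $\pi_u$ loses at most $2/N$ for any given payoff in $[0,1]^{N+1}$. By the minimax theorem, every member of $\mathcal P_N$ is then within total variation $2/N$ of the score law of a mixture of the $\pi_u$.

On an independent second batch, apply the same bound to the value function of each $\pi_u$ under each payoff in $\mathcal U$. Since $\mathcal U$ contains all indicators, this estimates the score law of every mixture within total variation $\tau\alpha\le1/(2N)$. Output the mixture whose estimated law maximizes $\rho$. Its loss is at most $(6.5+\sqrt2+2/\sqrt2)\kappa/\sqrt N$. A union bound gives the stated number of sweeps. ∎

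## 5 The coupling order needed for control

### 5.1 Networks with quadratic cost

A table sends all mass on one action to a single successor. Our lower bounds need transitions that split mass in prescribed proportions. Risk aversion can enforce such splits.

**Definition 4.** A *network* has finitely many nodes, including a root with initial mass one. Some nodes are *sites*, where mass is removed after it arrives. Every other node $v$ has finitely many *options* and a finitely supported random *outcome* $\omega$, drawn independently across nodes and times.

Knowing the earlier outcomes, the controller divides the mass at $v$ among its options. Mass on option $j$ is then spread over nodes according to a distribution $p_{v,j,\omega}$. All probabilities are rational. If $\ell_t$ is the vector of masses at the sites at time $t$, the cost is

$$
\Phi=\sum_t\gamma^{2t}\,\mathbb E\|\ell_t\|^2.
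$$

To realize a network as a JMDP, let $D_v$ be a common denominator of the distributions at $v$. Represent $p_{v,j,\omega}$ by a list of $D_v$ nodes, with repetitions, indexed by $\mathbb Z_{D_v}$. The actions at $v$ are the pairs $(j,i)$ with $i\in\mathbb Z_{D_v}$. The table draws $\omega$ and an independent uniform shift $U\in\mathbb Z_{D_v}$. It sends $(j,i)$ to entry $i+U$ of the list for $p_{v,j,\omega}$. Here and below, we duplicate actions as needed to obtain a common action set.

At a site, one fair coin sends all actions to one of two absorbing states, with rewards $0$ and $1$. All other states have reward $1/2$. The size of the JMDP is polynomial in the size of the network and $\max_vD_v$.

**Proposition 3.** In this JMDP, a network policy of cost $\Phi$ is realized by an allocation with

$$
\rho_\beta=\frac12-\frac{\beta\gamma}{2}\sqrt\Phi.\tag{3}
$$

Conversely, for each allocation policy there is a network policy for which (3) is at least the allocation's value. Its initial division among options is the expected initial division of the allocation.

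*Proof.* Write $\zeta_t(z)=\pm1$ for the coin at site $z$. Then

$$
G=\frac12+\frac12\sum_{t,z}\gamma^{t+1}m_t(z)\zeta_t(z).
$$

The summands are centered and orthogonal. Hence $\mathbb E[G]=1/2$ and

$$
\operatorname{Var}(G)=\frac{\gamma^2}{4}\sum_{t,z}\gamma^{2t}\,\mathbb E[m_t(z)^2].
$$

Dividing the mass of option $j$ equally among the actions $(j,i)$ reproduces the network dynamics. This proves (3).

For the converse, let $\mathcal G$ be generated by all outcomes $\omega$, and set

$$
y_t(v,j)=\mathbb E\Bigl[\sum_i x_t(v,(j,i))\Bigm|\mathcal G\Bigr].
$$

This depends only on outcomes before time $t$. The shifts at time $t$ are independent of $(x_t,\mathcal G)$, so for each node $v'$,

$$
\mathbb E[m_{t+1}(v')\mid\mathcal G]=\sum_{v,j}y_t(v,j)\,p_{v,j,\omega_t(v)}(v').
$$

Thus $y$ is a network policy with masses $\mathbb E[m_t\mid\mathcal G]$. Jensen's inequality completes the proof. ∎

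### 5.2 A matching lower bound

**Theorem 2.** There is an absolute constant $c>0$ with the following property. For every $N\ge1$, $\beta>0$, and $\gamma\in(0,1)$, there are two JMDPs with identical $N$-wise marginals such that every allocation policy has $\rho_\beta$-loss at least

$$
c\beta\gamma^5/\sqrt N
$$

in one of them.

*Proof.* Let $n=10N$. A Hamming ball of radius $N$ in $\mathbb F_2^n$ has fewer than $2^{n/2}$ points, since the binary entropy of $0.1$ is below $1/2$. A uniform $n/2\times n$ binary matrix annihilates each nonzero vector with probability $2^{-n/2}$. Some such matrix therefore has every $N$ columns linearly independent.

Let $C$ be its row space. Any $N$ coordinates of a uniform element of any coset of $C$ are uniform. The balls of radius $N$ around $C$ do not cover $\mathbb F_2^n$, so some coset $C'$ has distance greater than $N$ from $C$.

For $B\in\{C,C'\}$, we define a network called a *gate*, with sites $[i,b]$ for $1\le i\le n$ and $b\in\{0,1\}$. Mass enters at time $1$ and is split into halves.

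- At time $2$, the first half is at a node with uniform outcome $z\in B$. It is spread equally over nodes $(i,z_i)$, which lead to the sites $[i,z_i]$ at time $4$.
- The second half waits until time $3$, when $z$ is known. It then has one option for each $u\in C$. Option $u$ spreads mass equally over the sites $[i,1-u_i]$.

Suppose the gate receives mass one. Let $e_i$ be the fraction of the second half placed on options with $u_i\ne z_i$. The two sites with index $i$ receive $(1\pm e_i)/(2n)$, so

$$
\|\ell_4\|^2=\frac1{2n}\Bigl(1+\frac1n\sum_i e_i^2\Bigr).
$$

For $B=C$, the minimum is $v_1=1/(2n)$, attained at $u=z$. For $B=C'$, we always have $\frac1n\sum_ie_i\ge1/10$. The minimum expected value $v_2$ therefore satisfies $1.01v_1\le v_2\le2v_1$.

Let the root have two options that lead to disjoint gates. Their types are $(C,C')$ in the first network and $(C',C)$ in the second. Realize the nodes that draw $z$ by the list $((i,z_i))_i$. Given the shift, any $N$ actions reveal at most $N$ bits of $z$. All other tables agree, so the two JMDPs have the same $N$-wise marginals.

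In both networks, the optimal cost is

$$
\gamma^8\min_w\bigl[w^2v_1+(1-w)^2v_2\bigr]=\gamma^8\frac{v_1v_2}{v_1+v_2}.
$$

An allocation policy has the same expected initial division $(w,1-w)$ in both JMDPs. The costs of the two network policies from Proposition 3 sum to at least $\gamma^8(w^2+(1-w)^2)(v_1+v_2)$. One of them is therefore at least $\gamma^8(v_1+v_2)/4$. By (3), the loss in that JMDP is at least

$$
\frac{\beta\gamma^5}{2}\left(\frac{\sqrt{v_1+v_2}}2-\sqrt{\frac{v_1v_2}{v_1+v_2}}\right)
=\frac{\beta\gamma^5(\sqrt{v_2}-\sqrt{v_1})^2}{4\sqrt{v_1+v_2}}
\ge\frac{c\beta\gamma^5}{\sqrt N}.\qquad∎
$$

For fixed $\beta$ and $\gamma$, Theorems 1 and 2 show that coupling order $\Theta(\varepsilon^{-2})$ is necessary and sufficient for $\varepsilon$-optimal control.

The two JMDPs have $O(N)$ states and $2^{O(N)}$ actions. Under every stationary policy, they have the same joint return law for any $N$ branches, and hence the same mixed moments through order $N$. A learner with unlimited queries of $N$ actions also has the same output distribution in both. In one of them, it incurs the stated loss with probability at least $1/2$.

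## 6 Computational limits

The exponential time hypothesis (ETH) states that, for some $c>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{cn})$. We use two known consequences.

**(E1)** There are constants $d$ and $\delta>0$ with the following property. Consider 3-CNF formulas with $k$ clauses, in which each clause shares a variable with at most $d$ clauses, including itself. For no $\eta>0$ can time $2^{O(k^{1-\eta})}$ distinguish satisfiable formulas from those in which every assignment violates at least $\delta k$ clauses. This combines sparsification (Impagliazzo et al., 2001), the quasilinear PCP theorem (Dinur, 2007), and occurrence reduction (Papadimitriou and Yannakakis, 1991).

**(E2)** Constraint satisfaction with $k$ two-variable constraints over a domain of size $n$ cannot be solved in time $f(k)n^{o(k/\log k)}$ for any computable $f$ (Marx, 2010).

### 6.1 Lipschitz criteria

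**Theorem 3.** Assume ETH and fix a rational $\gamma\in(0,1)$. There is a single, efficiently evaluable Lipschitz criterion whose optimal value cannot be approximated within $\varepsilon$ in time $L^{O(\varepsilon^{-2+\eta})}$ for any $\eta\in(0,2)$.

*Proof.* Let $\phi(y)=\max\{0,\min\{|y|,1/4-|y|\}\}$ and $C=\lceil36d^{3/2}/\delta\rceil$. The criterion

$$
\rho=\|\phi(G-3/4)\|_2-C\|\phi(G-1/4)\|_2
$$

is $(1+C)$-Lipschitz.

Given a formula from (E1), let the start state have one action per clause. Its table draws one fair coin, common to all actions, to select a scenario.

- In the first scenario, the base reward is $1/4$ at all times. Action $c$ leads to a state $z_c$ at time $2$.
- In the second, the base reward is $3/4$ at all times. Action $c$ leads to a state whose actions are the satisfying assignments of clause $c$. The table there draws one uniform variable $i$ of $c$ and sends assignment $y$ to a state $z_{i,y_i}$.

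Each $z$-state adds a fair $\pm1/8$, common to its actions, to the base reward. It then leads to an absorbing state with the base reward.

Let $x$ be the initial allocation. Condition on the decisions at times $0$ and $1$ in the second scenario. Let $\pi_c$ be the distribution over $z$-states of the mass leaving clause $c$, using arbitrary proportions if $x_c=0$. Let $K_{cc'}$ be the expectation of $\langle\pi_c,\pi_{c'}\rangle$ over the variable draws. With $\alpha=(1-\gamma)\gamma^2/(8\sqrt2)$, we have

$$
\rho=\alpha\Bigl(\sqrt{\mathbb E[x^\top Kx]}-C\sqrt{\mathbb E\|x\|^2}\Bigr).
$$

The matrix $K$ is positive semidefinite. It is bounded entrywise by $\bar K$, where $\bar K_{cc'}$ is the probability that $c$ and $c'$ draw the same variable. The row sums of $\bar K$ are at most $d$, so $K$ has operator norm at most $d$. Let $u$ be the uniform allocation and set $\Lambda=u^\top\bar Ku\le d/k$.

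If the formula is satisfiable, take $x=u$ and follow a satisfying assignment. Then $K=\bar K$ and $\rho=\alpha(\sqrt\Lambda-C/\sqrt k)$.

Otherwise, sample an assignment at each clause independently from the policy's proportions. Define a global assignment by reading each variable from the first clause that contains it. Every violated clause disagrees with another clause, so at least $\delta k$ ordered pairs disagree. Two clauses both draw a given shared variable with probability at least $1/9$. Hence $u^\top Ku\le\Lambda-\delta/(9k)$.

Put $r^2=k\,\mathbb E\|x-u\|^2$, so that $\mathbb E\|x\|^2=(1+r^2)/k$. The triangle inequality gives

$$
\frac\rho\alpha\le\sqrt\Lambda-\frac{\delta}{18\sqrt{dk}}+\frac{\sqrt d\,r-C\sqrt{1+r^2}}{\sqrt k}
\le\sqrt\Lambda-\frac C{\sqrt k}-\frac{\delta}{36\sqrt{dk}}.
$$

The last step uses $\sqrt d\,r-C\sqrt{1+r^2}\le-\sqrt{C^2-d}\le-C+d/C$.

Accuracy $\varepsilon=\Theta(k^{-1/2})$ thus separates the two cases, and $L=k^{O(1)}$. The excluded running time would be $2^{O(k^{1-\eta/2}\log k)}$, contradicting (E1). ∎

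### 6.2 The mean–deviation criterion

The preceding criterion is not concave in the allocation. The criterion $\rho_\beta$ is concave, so a reduction must withstand fractional mixtures of incompatible choices. We use an interactive proof, whose soundness already covers such mixtures.

**Theorem 4.** Assume ETH and fix a rational $\beta>0$. For no computable $f$ can $\rho_\beta^*$ be approximated within $\varepsilon$ in time

$$
f(\varepsilon)\,L^{o(\varepsilon^{-2/3}/\log(1/\varepsilon))}.
$$

Here $\gamma$ is part of the input.

*Proof.* Take an instance of (E2) with $k'\le2k$ variables, each occurring in a constraint. Set $h=\lceil\sqrt{\log_2n}\rceil$ and $d=\lceil\log_hn\rceil\le h^2$. We may assume that $n$ is large and $k\le\sqrt h$. Otherwise, exhaustive search takes time bounded by a function of $k$.

*Arithmetization.* Embed the domain in $H^d$, where $H=\{0,\dots,h-1\}$. Fix a prime $q\in[h^6,2h^6]$. For each constraint $e=(i,j)$, interpolate the indicator of its allowed pairs on $H^{2d}$ by a polynomial $P_e(X_i,X_j)$ over $\mathbb F_q$, of degree below $h$ in each coordinate.

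The product $P=\prod_eP_e$ has degree below $kh$ in each coordinate. Its sum over $H^{k'd}$ is the number $M$ of solutions modulo $q$. If $M>0$, then $M\le n^{2k}$ has at most $2kh^2$ prime factors, fewer than the number of primes in $[h^6,2h^6]$. It therefore suffices to decide, for each such $q$, whether $M\equiv0\pmod q$.

*Fingerprints.* For a bit string $y$ of length $b\ge64$, put $s=2\lceil\log_2b\rceil$. For a key $u\in\mathbb F_{2^s}$, define

$$
F(y,u)=\Bigl(u,\ \sum_{i<b}y_iu^i\Bigr).
$$

This is a string of length $2s\le b/2$. If $y\ne y'$ and $u$ is uniform, then with probability at least $1-1/b$ we have $F(y,u)\ne F(y',u')$ for every $u'$.

Starting from the binary encoding of a vector in $\mathbb F_q^d$, iterate until the length is below $64$. The failure probabilities sum to at most $1/32$. The final alphabet $\Gamma$ has size $g$ with $4\le g\le2^{63}$.

*The network.* Each node is labeled by its time and by stored data. There are $T=k'+2k+1$ tests: one per variable, two per constraint, and a final test. Put $a=1/(2T)$. The root sends mass $1/2$ to a *probe*, whose options update its stored data deterministically. The remaining mass goes to uncontrolled *registers*. The probe and the registers use disjoint sets of nodes.

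Register $i$ has mass $a$ for each test involving variable $i$. It stays together while drawing a uniform $r_i\in\mathbb F_q^d$, one coordinate at a time. It then splits into one share per test, each storing $r_i$. One further share of mass $a$ stores a fixed symbol $y_T\in\Gamma$.

Test $j<T$ concerns a value that the probe has claimed for some $r_i$. The corresponding share computes the iterated fingerprint of $r_i$, drawing fresh uniform keys. One step after each draw, the probe selects any key and applies $F$ to its own string, which is initially the claimed value. The share retains its final symbol $y_j$, and the probe retains its final symbol $y'_j$.

The probe starts with $v=0$ and follows this schedule.

1. For each coordinate of each variable in turn, it selects a univariate polynomial $\psi$ of degree below $kh$ with $\sum_{u\in H}\psi(u)=v$. The register then draws that coordinate. Next, the probe claims a value $c$ for the coordinate, sets $v=\psi(c)$, and erases $\psi$. After the $d$ coordinates of a variable, its claimed vector is tested and erased.
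2. For each constraint $e=(i,j)$, it claims new values $r'_i,r'_j$ and multiplies a running product, initially $1$, by $P_e(r'_i,r'_j)$. Both values are tested and erased.
3. It sets $y'_T=y_T$ if the product equals $v$, and sets $y'_T$ to a different symbol otherwise.

At a common final time $t^*=O(k\log n)$, share $j$ arrives at site $[j,y_j]$. The probe arrives spread equally over the $T(g-1)$ sites $[j,y]$ with $y\ne y'_j$.

Each node stores a constant number of field elements, vectors, strings, and polynomials, together with at most $T$ symbols. For large $n$,

$$
q^d\le(hn)^7,\qquad q^{kh}\le n,\qquad g^T\le n.
$$

All splitting denominators are at most $2Tg$. The JMDP can therefore be built in time $n^{O(1)}$, with an absolute exponent. We set $\gamma=1-1/(2t^*+2)$, so that $\gamma^{t^*+1}\ge1/2$.

*The cost.* Let $\pi_j$ be the distribution of $y'_j$ over the probe's mass, and let $e_j=1-\pi_j(y_j)$. Since $\|\pi_j\|^2\ge1-2e_j$ and $g\ge4$,

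$$
\|\ell_{t^*}\|^2=a^2\sum_j\Bigl(1+\frac{2e_j}{g-1}+\frac{g-2+\|\pi_j\|^2}{(g-1)^2}\Bigr)
\ge\Psi+\frac{a^2}{g}\sum_je_j,\tag{4}
$$

where $\Psi=Ta^2g/(g-1)$. Equality holds if every $e_j$ is zero.

In each round of step 1, define the *correct polynomial* by fixing the earlier coordinates of $P$ at their drawn values and summing the later ones over $H$. If $M\equiv0$, the probe can select the correct polynomials and copy all values and keys. Then every $e_j$ is zero.

Suppose $M\not\equiv0$. Follow one sampled branch of the probe under any network policy. Its choices do not anticipate later draws, and $\mathbb E\sum_je_j$ is its expected number of mismatched symbols. Consider two events.

- Some claimed vector is false, but the first test of a false vector ends with matching symbols. The keys are drawn after the claim, so this has probability at most $1/32$.
- Some selected polynomial differs from the correct one but agrees with it at the drawn coordinate. This has probability at most $k'd\cdot kh/q\le2/h^2\le1/4$.

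Outside these events there is a mismatch. If some claim is false, its first occurrence gives one. If all claims are true, then $v$ initially differs from the correct sum and continues to differ after every round. Thus $v\ne P(r_1,\dots,r_{k'})$ at the end, and test $T$ gives a mismatch. Hence $\mathbb E\sum_je_j\ge1/2$.

By (3) and (4), the optimal values in the two cases differ by at least

$$
\frac\beta4\Bigl(\sqrt{\Psi+a^2/(2g)}-\sqrt\Psi\Bigr)=\Omega(k^{-3/2}).
$$

Taking $\varepsilon=\Theta(k^{-3/2})$ in the excluded running time contradicts (E2). ∎

### 6.3 Exact optimality

**Theorem 5.** Fix any rational $\gamma\in(0,1)$ and any $\beta>0$. Given a finite rational JMDP and a rational stationary allocation, it is undecidable whether that allocation maximizes $\rho_\beta$.

*Proof.* A rational probabilistic automaton has states $Q$, alphabet $\Sigma$, stochastic matrices $P_\sigma$, an initial law $\iota$, and an accepting set $F$. A word $w=w_0\cdots w_{n-1}$ has acceptance probability

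$$
\operatorname{acc}(w)=\iota P_{w_0}\cdots P_{w_{n-1}}\mathbf 1_F.
$$

It is undecidable whether some word has $\operatorname{acc}(w)>1/2$ (Paz, 1971; Gimbert and Oualhadj, 2010).

Put $s=|\Sigma|$. Our network has sites $z_+$, $z_-$, and $z_\sigma$ for $\sigma\in\Sigma$. The root draws a uniform letter $\sigma$. It sends mass $2s\,\iota(q)/(2s+1)$ to node $(q,\sigma)$ and mass $1/(2s+1)$ to a node called *active*.

Node $(q,\sigma)$ has one option. It draws a uniform letter $\sigma'$ and spreads half its mass over the nodes $(q',\sigma')$ according to $P_\sigma(q,\cdot)$. The other half is divided into $2s$ equal parts. One goes to $z_+$ if $q\in F$ and to $z_-$ otherwise. One goes to $z_\sigma$, and two go to each other letter site.

A node called *idle* retains half its mass and sends a quarter to each of $z_+$ and $z_-$. The active node has these options:

- *Quit* uses the same distribution as the idle node.
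- *Assert $\sigma$* sends half to $z_\sigma$ and keeps half active.
- *Stop* sends half to $z_-$ and half to idle.

Quitting immediately is realized by a rational stationary allocation. By Proposition 3, it suffices to show that quitting minimizes $\Phi$ exactly when no word has acceptance probability above $1/2$.

Consider the mass on the nodes $(q,\sigma)$ at time $j+1$, which is unaffected by the policy. Let $a_j$ be the fraction with $q\in F$, and let $d_j(\sigma)$ be the fraction whose letter differs from $\sigma$. In units of $2^{-j-1}/(2s+1)$, immediate quitting gives the following site masses at time $j+2$:

$$
\lambda_j(z_+)=\tfrac12+a_j,\qquad\lambda_j(z_-)=\tfrac32-a_j,\qquad\lambda_j(z_\sigma)=1+d_j(\sigma).
$$

Under every policy, the active and idle nodes together contribute one unit. Write the site masses of another policy as $\lambda_j+\Delta_j$, and put $\theta=\gamma^2/4$. Its excess cost is a fixed positive multiple of

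$$
\mathbb E\sum_j\theta^j\bigl(2\langle\lambda_j,\Delta_j\rangle+\|\Delta_j\|^2\bigr).\tag{5}
$$

The inner product is an average over the controlled mass. Idle or quitting mass contributes $0$, mass asserting $\sigma$ contributes $d_j(\sigma)$, and stopping mass contributes $1/2-a_j$.

Suppose $\operatorname{acc}(w)\le1/2$ for all $w$, and fix all outcomes. The normalized controlled mass is a mixture of option sequences. A sequence that never stops contributes a nonnegative amount to the linear term.

Consider a sequence that asserts $w_0,\dots,w_{n-1}$ and then stops. At step $j$, the update of the normalized mass on $Q$ differs from multiplication by $P_{w_j}$ by at most $d_j(w_j)$ in total variation. Stochastic matrices do not increase this distance, so

$$
a_n\le\operatorname{acc}(w)+\sum_{j<n}d_j(w_j).
$$

The sequence therefore contributes

$$
\sum_{j<n}\theta^jd_j(w_j)+\theta^n(\tfrac12-a_n)\ge\theta^n\bigl(\tfrac12-\operatorname{acc}(w)\bigr)\ge0.
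$$

Thus (5) is nonnegative, and quitting is optimal.

Conversely, suppose $\operatorname{acc}(w)>1/2$ for a word of length $n$. Let a fraction $1-\delta$ of the controlled mass quit immediately. At each step $j<n$, the rest asserts $w_j$ if $d_j(w_j)=0$ and quits otherwise. If it is still active at step $n$, it stops.

All $n$ assertions occur with some probability $p>0$, since every node may draw the required letter. On that event, $a_n=\operatorname{acc}(w)$. Hence (5) equals

$$
2\delta p\,\theta^n\bigl(\tfrac12-\operatorname{acc}(w)\bigr)+O(\delta^2),
$$

which is negative for small $\delta>0$. ∎

## 7 Conclusion

Pairs of counterfactual outcomes suffice to evaluate the mean and variance of a stationary allocation. Controlling the same quantities to accuracy $\varepsilon$ requires coupling order $\Theta(\varepsilon^{-2})$, and this order suffices for every Lipschitz criterion. Under ETH, the resulting approximation scheme has the optimal power of $1/\varepsilon$ in its exponent for that class. Exact mean–deviation optimality is undecidable.

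Two quantitative questions remain open. For mean–deviation alone, our bounds place the power in the running-time exponent between $2/3$ and $2$. We also have not determined the optimal sample complexity.

## References

- N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 1986.
- E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.
- E. Ben-Sasson, P. Harsha, and S. Raskhodnikova. Some 3CNF properties are hard to test. *SIAM Journal on Computing*, 2005.
- A. Condon, J. Feigenbaum, C. Lund, and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM Journal on Computing*, 1997.
- I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 2007.
- P. Gemmell and M. Naor. Codes for interactive authentication. *CRYPTO*, 1993.
- H. Gimbert and Y. Oualhadj. Probabilistic automata on finite words: Decidable and undecidable problems. *ICALP*, 2010.
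- R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 2001.
- E. C. Kaya, M. Ghasemi, and A. Hashemi. Joint MDPs and reinforcement learning in coupled-dynamics environments. *UAI*, 2026a. arXiv:2603.06946.
- E. C. Kaya, A. Pourghani, M. Ghasemi, V. Gupta, and A. Hashemi. Learning to control coupled-dynamics environments with joint Markov decision processes. arXiv:2608.22765, 2026b.
- D. Li and W.-L. Ng. Optimal dynamic portfolio selection: Multiperiod mean-variance formulation. *Mathematical Finance*, 2000.
- C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 1992.
- O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 2003.
- S. Mannor and J. N. Tsitsiklis. Mean-variance optimization in Markov decision processes. *ICML*, 2011.
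- H. Markowitz. Portfolio selection. *Journal of Finance*, 1952.
- D. Marx. Can you beat treewidth? *Theory of Computing*, 2010.
- M. Motte and H. Pham. Quantitative propagation of chaos for mean field Markov decision process with common noise. *Electronic Journal of Probability*, 2023. arXiv:2207.12738.
- M. Naor, G. Segev, and A. Smith. Tight bounds for unconditional authentication protocols in the manual channel and shared key models. *CRYPTO*, 2006.
- C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 1991.
- A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- W. Wu, J. Gao, D. Li, and Y. Shi. Explicit solution for constrained scalar-state stochastic linear-quadratic control with multiplicative noise. *IEEE Transactions on Automatic Control*, 2019.
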